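# Efficient Estimation and Consistent Class Number Selection for Class-Specific Index Regression with Overlapping Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In class-specific index regression, the response is an unknown function of a linear index plus an error with unknown density, and the index coefficients depend on a latent class. Existing theory for this model relies on exact recovery of the class labels, which is impossible when the classes overlap. This article removes that requirement. From the unlabeled sample alone, we construct a consistent selector of the number of classes and an estimator of the index coefficients that attains the semiparametric efficiency bound of the observed data. The class membership probabilities need neither smoothness nor a low-dimensional structure, the regression surfaces may cross, and two derivatives suffice for the response function and the error density. We prove that the efficient information is nonsingular. With several classes and a positive error density, it is strictly smaller in every direction than the information in labeled data, so no regular estimator has the oracle variance.

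## 1 Introduction

Regression relationships often differ between subpopulations that the data do not record. Switching regressions (Quandt, 1972) and mixtures of experts (Jacobs et al., 1991) describe such heterogeneity parametrically. Teng, Fan, Chiang and Lim (2026a) proposed a semiparametric alternative, the class-specific index model (CSIM). Each latent class has its own index coefficients, and the classes share an unknown response function and an unknown error density. Their main results are a consistent selector of the number of classes (their Theorem 3) and a pseudo-maximum likelihood estimator whose asymptotic variance is the efficiency bound for labeled data (their Theorem 5).

Both results depend on recovering every label. The first assumes recovery. The second obtains it from a local minimizer of a separation-penalty criterion in a shrinking neighborhood of the true subject-level coefficients, and this neighborhood is itself determined by the unobserved labels. The related theory of Teng and Chiang (2025) and Teng et al. (2026b) is also local. As Teng et al. (2026a) point out, overlap between classes generally rules out exact recovery. Their theory therefore leaves open whether, under overlap, any statistic computed from the data is efficient or selects the right number of classes.

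We construct such statistics. Theorem 1 gives a consistent selector with no recovery assumption. Theorem 3 shows that the observed-data information is nonsingular and compares it with the oracle information. Theorem 4, the main result, gives an estimator that attains the observed-data bound and needs no starting value near the truth. When the labels are determined by the observations, the two bounds agree and we obtain the limit law of Teng et al. (2026a). Their fourth-derivative conditions and density lower bounds are not needed, and the covariates need only two moments. In exchange, we impose nondegeneracy conditions on the mixture and a known smoothness bound, so the two sets of assumptions are not nested.

Earlier results that avoid label recovery either restrict the model or stop short of efficiency. Hunter and Young (2012) and Ma et al. (2021) study linear regressions with an unknown error density, constant weights and a known number of components; the latter prove asymptotic normality of a local solution. Xiang and Yao (2020) obtain root-$n$ estimators in single-index mixtures with normal errors and smooth single-index weights. Kitamura and Laage (2018) derive identification and nonparametric rates from nonparallel regression functions, and they identify a two-component model with unrestricted weights. Aragam and Yang (2023) prove consistency with constant weights, and Oh, Lachos and Seo (2026) do so with logistic weights and normal scale-mixture errors. Gassiat, Rousseau and Vernet (2018) achieve efficiency in nonparametric mixtures, using three conditionally independent measurements per subject. We know of no earlier efficient estimator when the response function, the error density and the membership probabilities are all unknown.

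Several devices are borrowed. The selector is a penalized minimum-distance rule in the manner of Chen and Kalbfleisch (1996). Mixing weights are eliminated by projection, as in Tsiatis and Ma (2004) and Bonhomme (2012), and labels are replaced by unbiased surrogates, as in Bolck, Croon and Hagenaars (2004). The pilot estimator uses tests over a net (Le Cam, 1973; Birgé, 1983). The last step minimizes variance under a worst-case bias constraint (Donoho, 1994; Hirshberg and Wager, 2021). The main new ingredients are a stability inequality for the unknown error density (Lemma S3) and a proof that well-behaved estimating functions approximate the efficient one (Lemma S6).

Section 2 specifies the model. Section 3 treats class number selection and pilot estimation, and Section 4 treats efficiency. Section 5 verifies the assumptions in examples, and Section 6 discusses limitations. Notation, assumptions and proofs are in the Appendix.

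## 2 Class-Specific Index Regression without Labels

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$
Y=m(\gamma_C^\top Z)+U,\qquad Z=(1,X^\top)^\top. \tag{2.1}
$$
The class $C\in\{1,\dots,k\}$ is unobserved, and $U$ is independent of $(X,C)$ with density $f$. We normalize $(\gamma_{10},\gamma_{11})=(0,1)$ and allow any specified slope coefficients to be class-invariant. The free coordinates form $\gamma_*\in\mathbb R^q$, and $W=\partial(\gamma_C^\top Z)/\partial\gamma_*$.

Fix a constant $B$ and nonempty compact sets $\Gamma_k$. The parameter space $\Theta_k$ consists of all $\theta=(\gamma,m,f)$ with $\gamma_*\in\Gamma_k$, $\int uf(u)\,du=0$, and
$$
\max\Big\{|m(0)|,\ \|m'\|_\infty,\ \|m''\|_\infty,\ \|f''\|_2,\ \int u^4f(u)\,du\Big\}\le B. \tag{2.2}
$$
Second derivatives are understood in the weak sense. The law $Q'$ of $(X,C)$ is unrestricted, and $P_{\theta,Q'}$ denotes the resulting law of $(X,Y)$.

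The true values are $k^{\rm o}$, $\theta^{\rm o}$, $Q$ and $P=P_{\theta^{\rm o},Q}$. Put $\pi_c(x)=Q(C=c\mid X=x)$ and $V=\gamma_C^{{\rm o}\top}Z$. For each $\theta$, define
$$
\mu_{\theta c}(x)=m(\gamma_c^\top z),\qquad f_{\theta c}(x,y)=f(y-\mu_{\theta c}(x)),\qquad \dot f_{\theta c}(x,y)=-f'(y-\mu_{\theta c}(x)).
$$
In these symbols the subscript $\theta$ is dropped at $\theta^{\rm o}$. The class-conditional mean of a function $\psi$ is
$$
K_\theta\psi(x,c)=\int\psi(x,y)f_{\theta c}(x,y)\,dy .
$$

## 3 Class Number Selection and Pilot Estimation

### 3.1 Selecting the Number of Classes

Let $d(P_1,P_2)$ be the $L^2$ distance between the characteristic functions of $P_1$ and $P_2$ under the standard normal law on $\mathbb R^{p+1}$. With $\mathbb P_n$ the empirical law, let $\hat k$ be the smallest minimizer of
$$
\mathrm{IC}(k)=\inf_{\theta\in\Theta_k,\,Q'}d^2(\mathbb P_n,P_{\theta,Q'})+\frac{k\log n}{n},\qquad k\ge1. \tag{3.1}
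$$

**Theorem 1.** *Under assumptions A1–A4:*

*(a) If $P_{\theta,Q'}=P$ for some $\theta\in\Theta_k$ with $k\le k^{\rm o}$, then $k=k^{\rm o}$, $\gamma=\gamma^{\rm o}$, $f=f^{\rm o}$, $Q'=Q$, and $\mu_{\theta c}(X)=\mu_c(X)$ almost surely for every $c$.*

*(b) $\Pr(\hat k=k^{\rm o})\to1$.*

*Proof.* See Appendix D.

The remaining steps are carried out with $k=\hat k$.

### 3.2 Pilot Estimation with Unrestricted Membership Probabilities

Let $L$ be the least power of two not below $\log n$, and put
$$
\epsilon=n^{-7/20},\qquad r=n^{-17/50},\qquad J=\lceil n^{1/3}\rceil .
$$
Split the sample into two blocks of size $N=\lfloor n/L\rfloor$ and a third block containing the rest. Their empirical laws are $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

Partition $\mathcal X_n=[-L,L)^p$ into dyadic cubes of side $1/L$. Let $\mathcal D_n$ be the set of functions that vanish off $\mathcal X_n$ and take a constant value from $\{0,1/L,\dots,1\}$ on each cube. Let $\mathcal N_n$ be a smallest $\epsilon$-net of $\Theta_k$ for
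$$
D_n(\theta_1,\theta_2)=\max_c\sup_{\mathcal X_n}|\mu_{\theta_1c}-\mu_{\theta_2c}|+\|f_{(1)}-f_{(2)}\|_2,
$$
where $f_{(i)}$ is the error density of $\theta_i$.

Let $\Sigma_\theta(x)$ be the Gram matrix in $L^2(dy)$ of the $2k$ functions $f_{\theta c}(x,\cdot)$ and $\dot f_{\theta c}(x,\cdot)$. Suppose that $x\in\mathcal X_n$ and $\lambda_{\min}(\Sigma_\theta(x))\ge1/L$. Then $M_\theta$ denotes the projection onto the orthogonal complement of their span, and $(b_{\theta c},e_{\theta c})$ denotes the dual basis of the span:
$$
\int b_{\theta c}f_{\theta c'}\,dy=\int e_{\theta c}\dot f_{\theta c'}\,dy=1\{c=c'\},\qquad \int b_{\theta c}\dot f_{\theta c'}\,dy=\int e_{\theta c}f_{\theta c'}\,dy=0. \tag{3.2}
$$
At all other $x$, these objects are trimmed to zero.

The test functions for a candidate $\theta$ are
$$
\text{(i) } M_\theta\sum_ca_cf_{\theta'c},\qquad \text{(ii) } a_1\sum_cb_{\theta c},\qquad \text{(iii) } a_1\sum_c(\mu_{\theta c}+\sigma-\mu_{\theta'c})e_{\theta c}, \tag{3.3}
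$$
with $a_c\in\mathcal D_n$, $\theta'\in\mathcal N_n$ and $\sigma\in\epsilon\mathbb Z\cap[-1,1]$. For each of them, $K_\theta\psi(x,c)$ is free of $c$. Hence $\psi-K_\theta\psi$ has mean zero under $P_{\theta,Q'}$ for every $Q'$. Define
$$
T_n(\theta)=\max_\psi\frac{|\mathbb P_1(\psi-K_\theta\psi)|}{(\mathbb P_1\int\psi^2dy)^{1/2}+\epsilon},\qquad
\Theta^*=\Big\{\theta\in\Theta_k:\inf_{Q'}d(\mathbb P_1,P_{\theta,Q'})\le\frac1L\Big\}.
$$
The pilot $\check\theta$ is the first element, in a fixed ordering, of
$$
\mathcal C_n=\{\theta\in\mathcal N_n\cap\Theta^*:T_n(\theta)\le L\epsilon\}.
$$

The data also determine where the pilot is accurate. Put
$$
\rho^2(x;\theta,\theta')=\sum_c\int(f_{\theta c}-f_{\theta'c})^2dy,\qquad \rho_S^2=P(1_S\rho^2),\qquad \hat\rho_S^2=\mathbb P_1(1_S\rho^2).
$$
Let $\hat S$ be the union of the cubes $A$ for which $\max_{\theta\in\mathcal C_n}\hat\rho_A(\theta,\check\theta)\le L^2\epsilon$. Below, $\bar L$ denotes any quantity bounded by a fixed power of $L$.

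**Theorem 2.** *Under assumptions A1–A6, with probability tending to one, $\mathcal C_n$ is nonempty and*
$$
|\check\gamma-\gamma^{\rm o}|+\rho_{\hat S}(\check\theta,\theta^{\rm o})\le\bar L\epsilon .
$$
*Moreover, $P_X(\hat S)\to1$ in probability.*

*Proof.* See Appendix E.

## 4 Semiparametric Efficient Estimation

### 4.1 The Information Bound

Let $\ell=-f^{{\rm o}\prime}/f^{\rm o}$. The observed-data score for $\gamma_*$ is $s_\gamma=\mathrm E[m^{{\rm o}\prime}(V)W\ell(U)\mid X,Y]$. Let $\mathcal T$ be the closure in $L^2(P)$ of the functions
$$
\mathrm E[a(X,C)+b(U)+h(V)\ell(U)\mid X,Y],
$$
where $a(X,C)$, $b(U)$ and $h(V)$ are square integrable. This is the nuisance tangent space together with the constants. Let $s_{\rm eff}$ be the projection of $s_\gamma$ onto $\mathcal T^\perp$, and put $\mathcal I=Ps_{\rm eff}^{\otimes2}$, where $v^{\otimes2}=vv^\top$.

With observed labels the information would be
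$$
\mathcal I_{\rm or}=\mathrm E[\ell^2(U)]\,\Omega,\qquad \Omega=\mathrm E\big[m^{{\rm o}\prime}(V)^2(W-\mathrm E[W\mid V])^{\otimes2}\big].
$$
The asymptotic variance in Theorem 5 of Teng et al. (2026a) is $\mathcal I_{\rm or}^{-1}$.

**Theorem 3.** *Under assumptions A1–A6:*

*(a) $\mathcal I$ is positive definite. The efficient influence function for $\gamma_*$ is $\psi^*=\mathcal I^{-1}s_{\rm eff}$, and the limit law of every regular estimator is the convolution of $N(0,\mathcal I^{-1})$ with a probability law.*

*(b) $\mathcal I\preceq\mathcal I_{\rm or}$, with equality if $C$ is a function of $(X,Y)$. If $k^{\rm o}\ge2$ and $f^{\rm o}>0$ everywhere, then $\mathcal I_{\rm or}-\mathcal I$ is positive definite.*

*Proof.* See Appendix F.

With normal or logistic errors, for example, no regular estimator reaches the oracle variance for any nonzero linear combination of the free coefficients.

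### 4.2 An Estimator That Attains the Bound

By (3.2), $b_{\check\theta c}(X,Y)$ is a nearly unbiased surrogate for $1\{C=c\}$. We therefore estimate integrals against $Q$ by
$$
\hat Qa=\mathbb P_2\sum_cb_{\check\theta c}(X,Y)\,a(X,c).
$$
Let $\Psi_n$ be the set of functions
$$
\psi=\sum_{\text{cubes }A\subset\hat S}1_A(x)\sum_c\Big\{M_{\check\theta}\big[u_{Ac}(\cdot-\mu_{\check\theta c}(x))\big]+w_{Ac}(\check\gamma_c^\top z)\,e_{\check\theta c}\Big\}. \tag{4.1}
$$
Here $u_{Ac}$ has Sobolev norm $\|u_{Ac}\|_{H^1}\le L$, while $w_{Ac}$ is bounded by $L$ and constant on each cell $[i/J,(i+1)/J)$. Put $\hat\Theta=\{\theta\in\Theta^*:\hat\rho_{\hat S}(\theta,\check\theta)\le r\}$.

For $l=1,\dots,q$, let $\hat\psi_l$ solve the convex program
$$
\min_{\psi\in\Psi_n}\mathbb P_2\psi^2\quad\text{subject to}\quad \sup_{\theta\in\hat\Theta}\big|\hat QK_\theta\psi-(\gamma_{*l}-\check\gamma_{*l})\big|\le\frac1{L\sqrt n}. \tag{4.2}
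$$
The estimator and its variance estimate are
$$
\tilde\gamma_*=\check\gamma_*+\mathbb P_3\hat\psi,\qquad \hat\Upsilon=\mathbb P_3\hat\psi^{\otimes2}.
$$
If (4.2) is feasible, its minimum is attained by weak compactness, and ties are broken by a measurable rule. If some step has no solution, the output is defined arbitrarily.

**Theorem 4.** *Under assumptions A1–A6, B1 and B2,*
$$
\sqrt n(\tilde\gamma_*-\gamma_*^{\rm o})=\frac1{\sqrt n}\sum_{i=1}^n\psi^*(X_i,Y_i)+o_p(1)\xrightarrow{d}N(0,\mathcal I^{-1})\quad\text{and}\quad\hat\Upsilon\xrightarrow{p}\mathcal I^{-1}.
$$
*Thus $\tilde\gamma_*$ is regular and semiparametrically efficient. Under A1–A6 alone, $\tilde\gamma_*-\gamma_*^{\rm o}=O_p(n^{-1/2})$ and $\sqrt n(\tilde\gamma_{*l}-\gamma_{*l}^{\rm o})/\hat\Upsilon_{ll}^{1/2}\xrightarrow{d}N(0,1)$ for each $l$.*

*Proof.* See Appendix G.

**Remark 1.** The usual analysis of a one-step estimator needs a convergence rate for an estimator of $\pi_c$. No such rate is available for functions that are merely measurable. Program (4.2) avoids the difficulty because it estimates only integrals against $Q$.

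## 5 Examples

Call $\gamma$ a *relabeling* of $\gamma^{\rm o}$ if $\gamma_c^\top z\equiv a+b\,\gamma_{\nu(c)}^{{\rm o}\top}z$ for all $c$, for some $a$, some $b\ne0$ and some permutation $\nu$ other than the identity. A labeling convention excludes such points. One example is to require $\gamma_{c1}\ge0$ and $\gamma_{10}\le\dots\le\gamma_{k0}$, when the true intercepts are distinct.

**Theorem 5.** *Suppose that A1 holds, $X$ is nondegenerate normal, $\inf m^{{\rm o}\prime}>0$, $\inf_{x,c}\pi_c(x)>0$, and $f^{\rm o}$ is unimodal. Suppose also that the $\gamma_c^{\rm o}$ are distinct and that $\Gamma_{k^{\rm o}}$ contains no relabeling of $\gamma^{\rm o}$. Then A2–A6, B1 and B2 hold in each of the following cases.*

*(i) The class slope vectors are linearly independent.*

*(ii) There are two classes, they differ only in their intercepts, and $m^{\rm o}$ is strictly convex or strictly concave.*

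*(iii) The classes differ only in their intercepts, $m^{\rm o}$ is linear, and no nontrivial linear combination of the $\pi_c(X)$ vanishes with positive probability.*

*Proof.* See Appendix H.

Cases (i) and (ii) allow all measurable membership probabilities that are bounded away from zero. In case (i) the regression surfaces cross. No case requires the classes to be far apart relative to the noise.

## 6 Concluding Remarks and Future Challenges

Efficient estimation and consistent class number selection in the CSIM are possible without recovering the labels. Under overlap, the appropriate benchmark is $\mathcal I^{-1}$.

The results have several limitations. They concern the independent-error model (2.1), and do not cover the weaker model that restricts only class-conditional means. They are asymptotic at a fixed law, and the tuning sequences were chosen to simplify the proofs. The selector and the pilot require global searches, for which we offer no fast algorithm or numerical study. Finally, efficiency is relative to unrestricted membership probabilities. A correct dimension-reduction model for them may lower the bound, and attaining that bound remains open.

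## References

Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Ann. Statist.* 51, 362–390.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Bolck, A., Croon, M. and Hagenaars, J. (2004). Estimating latent structure models with categorical variables: one-step versus three-step estimators. *Political Analysis* 12, 3–27.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Chen, J. and Kalbfleisch, J. D. (1996). Penalized minimum-distance estimates in finite mixture models. *Canad. J. Statist.* 24, 167–175.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Gassiat, E., Rousseau, J. and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electron. J. Stat.* 12, 703–740.

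Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.* 108, 929–941.

Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* 24, 19–38.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Comput.* 3, 79–87.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

Ma, Y., Wang, S., Xu, L. and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. *TEST* 30, 429–444.

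Oh, S., Lachos, V. H. and Seo, B. (2026). Semiparametric robust mixture of experts based on nonparametric maximum likelihood. arXiv:2608.04561.

Quandt, R. E. (1972). A new approach to estimating switching regressions. *J. Amer. Statist. Assoc.* 67, 306–310.

Ritt, J. F. (1929). On the zeros of exponential polynomials. *Trans. Amer. Math. Soc.* 31, 680–686.

Teng, J.-C. and Chiang, C.-T. (2025). A general semiparametric class-specific index distribution model with latent class memberships. arXiv:2509.24987.

Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026a). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.

Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026b). Optimal classification with latent clusters. arXiv:2612.18665.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. *Biometrika* 91, 835–848.

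van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Xiang, S. and Yao, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. *Adv. Data Anal. Classif.* 14, 261–292.

# Appendix

## A Summary of Notation

Unless stated otherwise, $k=k^{\rm o}$ and $x$ ranges over the support of $X$. Constants in $\lesssim$ may depend on the true law and on a fixed set $S$, but not on $n$.

| Symbol | Description |
|---|---|
| $\mathcal H$, $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | $L^2(P_X\otimes dy)$, its inner product and its norm |
| $\bar f_\theta$, $\bar f$ | $\sum_c\pi_cf_{\theta c}$ and its value at $\theta^{\rm o}$ |
| $Gg(x,y)$ | $\sum_c\pi_c(x)g(y-\mu_c(x))$, an operator $L^2(\mathbb R)\to\mathcal H$ with adjoint $G^*$ |
| $\Phi_x(t)$ | $\sum_c\pi_c(x)e^{it\mu_c(x)}$ |
| $\mathcal F$ | Fourier transform |
| $\Delta(x)$ | $\min_{c\ne c'}\lvert\mu_c(x)-\mu_{c'}(x)\rvert$, equal to $\infty$ if $k=1$ |
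| $M$, $b_c$, $e_c$ | Untrimmed projection and dual basis at $\theta^{\rm o}$, defined where $\Delta>0$ |
| $S_j$ | Union of the dyadic cubes of side $2^{-j}$ in $[-2^j,2^j)^p$ on which $\Delta\ge2^{-j}$ |
| $L^2_\perp$ | Orthogonal complement of $\{f^{\rm o},f^{{\rm o}\prime}\}$ in $L^2(\mathbb R)$ |
| $\mathcal D$ | $\bigcup_n\mathcal D_n$ |

We have $QK_\theta\psi=\langle\psi,\bar f_\theta\rangle$. Since $\bar f$ is bounded, $P\psi^2\lesssim\|\psi\|^2$.

The notation $\theta\to\theta^{\rm o}$ means that $\gamma\to\gamma^{\rm o}$, that $f\to f^{\rm o}$ in $H^1$, and that $\mu_{\theta c}\to\mu_c$ uniformly on bounded subsets of the support of $X$.

## B Assumptions

### B.1 Assumptions for Identification and Root-$n$ Inference

**A1.** $\gamma_*^{\rm o}$ is interior to $\Gamma_{k^{\rm o}}$, inequality (2.2) is strict at $\theta^{\rm o}$, and $\mathrm E\ell^2(U)<\infty$.

**A2.** $\mathrm E|X|^2<\infty$, $V$ has a bounded density, and each $\pi_c$ is bounded away from zero on bounded sets.

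**A3.** For $c\ne c'$, the difference $\mu_c(X)-\mu_{c'}(X)$ either has a Lebesgue density or is a nonzero constant. Write $c'\parallel c$ if it is constant or if $c'=c$. For each $c$, no nontrivial linear combination of $\{\pi_{c'}(X):c'\parallel c\}$ vanishes with positive probability.

**A4.** If $\theta\in\Theta_{k^{\rm o}}$ and the sets $\{\mu_{\theta c}(X)\}_c$ and $\{\mu_c(X)\}_c$ coincide almost surely, then $\gamma=\gamma^{\rm o}$ and $\mu_{\theta c}(X)=\mu_c(X)$ almost surely for each $c$.

**A5.** $\Omega$ is nonsingular.

**A6.** There is no $\zeta\in\mathbb C$ for which $\sum_c\pi_c(X)e^{\zeta\mu_c(X)}=0$ almost surely.

The last part of A3 is automatic if no two classes are parallel. Some such condition is needed, since parallel classes with constant weights can be absorbed into the error density. By A3, $P_X(S_j)\uparrow1$.

Assumption A4 says that the noise-free surfaces identify the regression parameters. It is necessary for Theorem 1(a), because $Q'$ is unrestricted. With bounded covariates, it requires $\Gamma_{k^{\rm o}}$ to prevent the index ranges of the classes from being moved apart. Assumption A5 is the condition on $V_2$ in Teng et al. (2026a), and is needed even with labels. Assumption A6 excludes a zero shared by almost all the functions $\Phi_x$.

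### B.2 Additional Assumptions for Efficiency

**B1.** There is a unimodal function $f_\circ$ with $f_\circ\le f^{\rm o}\lesssim f_\circ$.

**B2.** For some $\tau>0$, $\mathrm E[\pi_C(X)1\{\Delta(X)\ge\tau\}\mid V]\ge\tau$ almost surely.

Assumption B1 covers unimodal densities, as well as positive densities that are monotone in each tail. Assumption B2 excludes index values that occur only where surfaces nearly meet or a class is very rare. The constant $\tau$ may be arbitrarily small.

## C Technical Lemmas

**Lemma S1.** *Under A1–A3:*

*(a) Every sequence in $\Theta_k$ has a subsequence along which $\gamma$ converges, $m$ converges locally uniformly, and $f$ converges in $L^1$ and $H^1$, with limit in $\Theta_k$. For $1/n\le\delta\le1/2$, every subset of $\Theta_k$ has a $\delta$-net for $D_n$ of log-cardinality at most $\bar L\delta^{-5/6}$.*

*(b) For every $\tau>0$, $\lambda_{\min}(\Sigma_{\theta^{\rm o}}(x))$ is bounded away from zero on $\{\Delta\ge\tau\}$.*

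*(c) If $S$ is bounded and $\|h'\|_\infty,\|h''\|_\infty\le2B$, then $\mathrm E1_S|h'(V)|\lesssim(\mathrm E1_S|h(V)|)^{1/2}$.*

*Proof.* (a) Since $|\mathcal Ff|\le1$ and $\|f''\|_2\le B$, the densities are bounded in $H^2$. Thus $f$ and $f'$ are uniformly bounded. It follows that $f(u)^2\lesssim\int_{u-1}^{u+1}f\lesssim u^{-4}$ for $|u|\ge2$, and hence $\int_{|u|>T}f^2\lesssim T^{-6}$.

Take $T=\delta^{-1/3}$, interpolate $f$ linearly on $[-T,T]$ with mesh $\delta^{1/2}$, and round the $O(\delta^{-5/6})$ nodal values to multiples of $\delta^2$. The $L^2$ error is $O(\delta)$. The same mesh approximates $m$ uniformly within $O(\delta)$ on the relevant interval, which has length $O(L)$. Rounding $\gamma$ adds $O(\log(L/\delta))$ to the entropy. This proves the net bound.

Compactness follows from these approximations, the Arzelà–Ascoli theorem, and the inequalities
$$
\|g\|_1\le(2T)^{1/2}\|g\|_2+2BT^{-4},\qquad\|g'\|_2^2\le2B\|g\|_2, \tag{C.1}
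$$
valid for a difference $g$ of two admissible densities. The fourth-moment bound preserves the zero mean in the limit.

(b) Translates of $f^{\rm o}$ and $f^{{\rm o}\prime}$ at distinct points are linearly independent, because $\mathcal Ff^{\rm o}\ne0$ near zero. Any sequence of $\tau$-separated configurations has a subsequence along which every difference converges in $[-\infty,\infty]$. The Gram matrices then converge to a block-diagonal matrix whose blocks are nonsingular Gram matrices.

(c) Let the bounded interval $I$ contain $V$ whenever $X\in S$, and fix $t>0$. The function $\phi=\operatorname{sgn}(hh')\min(|h|/t,|h'|)$ is Lipschitz and bounded by $2B$. On $O=\{|h|<t|h'|\}$ we have $\phi'=|h'|/t$. Off $O$ we have $|\phi|=|h'|$, so $|\phi'|\le2B$ almost everywhere. Integrating $\phi'$ over $I$ gives $\int_{O\cap I}|h'|\lesssim t$. Since $V$ has a bounded density,
$$
\mathrm E1_S|h'(V)|\lesssim t+t^{-1}\mathrm E1_S|h(V)|.
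$$
Now optimize over $t$. ∎

Let $\mathcal R$ be the ring of finite sums $F(t)=\sum_\lambda p_\lambda(t)e^{i\lambda t}$, with real $\lambda$ and complex polynomials $p_\lambda$. Write $\operatorname{fr}(F)=\{\lambda:p_\lambda\ne0\}$. The next lemma is a divisibility statement in the spirit of Ritt (1929).

**Lemma S2.** *Assume A3 and let $P_X(S)>0$. Let $\varrho$ be a function on an interval around zero that is not almost everywhere zero. Suppose that, for almost every $x\in S$, $\varrho\Phi_x$ agrees almost everywhere with some $F_x\in\mathcal R$. Then $\varrho$ agrees almost everywhere with an element of $\mathcal R$, and*
$$
\operatorname{fr}(F_x)=\operatorname{fr}(\varrho)+\{\mu_1(x),\dots,\mu_k(x)\}\quad\text{for almost every }x\in S.
$$

*Proof.* Fix one admissible $x_0$. By analyticity, $F_x\Phi_{x_0}=F_{x_0}\Phi_x$ in $\mathcal R$. Let $\mathbb G$ be the countable additive group generated by $\operatorname{fr}(F_{x_0})$, $\operatorname{fr}(\Phi_{x_0})$ and the constant differences in A3. For almost every $x$, $\mu_c(x)-\mu_1(x)\in\mathbb G$ exactly when $c\parallel1$.

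Keep only the terms of the identity whose frequencies lie in $\mu_1(x)+\mathbb G$. This shows that $\Phi_{x_0}$ divides
$$
F_{x_0}(t)\sum_{c\parallel1}\pi_c(x)e^{it(\mu_c-\mu_1)}
$$
in $\mathcal R$. By A3, the vectors $(\pi_c(x))_{c\parallel1}$ span the whole space. Taking a linear combination, we find that $\Phi_{x_0}$ divides $F_{x_0}$. Thus $\varrho=\sum p_\lambda e^{i\lambda t}\in\mathcal R$.

For almost every $x$, no difference between nonparallel classes equals a difference of two frequencies of $\varrho$. For $\lambda\in\operatorname{fr}(\varrho)$, the coefficient of $F_x$ at $\lambda+\mu_c(x)$ is then $\sum_{c'\parallel c}\pi_{c'}(x)p_{\lambda+\mu_c-\mu_{c'}}$. These polynomials do not depend on $x$, and the one with $c'=c$ is nonzero. By A3, the coefficient is almost surely nonzero. ∎

In the next lemma, $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma S3.** *Under A1–A6 there are $j_0$ and $\kappa>0$ such that the following hold for $S=S_j$, $j\ge j_0$.*

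*(a) $\|1_SGg\|\ge\kappa\|g\|_2$ for all $g\in L^2(\mathbb R)$.*

*(b) $\|1_SMGg\|\ge\kappa\|g\|_2$ for all $g\in L^2_\perp$.*

*(c) $\Omega_S=\mathrm E[1_Sm^{{\rm o}\prime}(V)^2(W-\mathrm E[W\mid V,X\in S])^{\otimes2}]$ is nonsingular.*

*(d) Under B1, if $g\in L^2(\mathbb R)$ and $\mathrm E1_S\int(Gg)^2/\bar f\,dy<\infty$, then $\int g^2/f^{\rm o}<\infty$.*

*Proof.* Each assertion persists when $j$ increases, so it suffices to prove each for some large $j$.

(a) By Plancherel's identity, we must bound $\alpha_j(t)=\mathrm E1_{S_j}|\Phi_X(t)|^2$ from below. Fix $j$ with $P_X(S_j)>0$. The cross terms between nonparallel classes vanish as $|t|\to\infty$, by the Riemann–Lebesgue lemma. Each parallel group contributes at least the smallest eigenvalue of its matrix $(\mathrm E1_{S_j}\pi_c\pi_{c'})$, which is positive by A3. Hence $\alpha_j$ is bounded below outside a compact interval. Inside that interval, the compact sets $\{\alpha_j=0\}$ decrease to the empty set by A6. One of them is therefore empty.

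(b) Write $G^*1_SMG=G^*1_SG-\mathcal K$. The first operator on the right is invertible by (a). The operator $\mathcal K$ is an average of positive operators of rank at most $2k$ and norm at most one. It has finite trace and is therefore compact.

If (b) fails, there are unit vectors $g_i\in L^2_\perp$ with $1_SMGg_i\to0$. Along a subsequence $\mathcal Kg_i$ converges, and hence so does $g_i$. The limit is a unit vector $g\in L^2_\perp$ with $1_SMGg=0$. Thus, for almost every $x\in S$,
$$
\mathcal Fg\cdot\Phi_x=\mathcal Ff^{\rm o}\cdot F_x,
$$
where $F_x\in\mathcal R$ has frequencies among the $\mu_c(x)$ and coefficients of degree at most one.

Apply Lemma S2 to $\varrho=\mathcal Fg/\mathcal Ff^{\rm o}$ near zero. This function is not zero, since otherwise $F_x=0$ and $g=0$. Comparing extreme frequencies gives $\operatorname{fr}(\varrho)=\{0\}$, so $\varrho$ is a polynomial of degree at most one. The identity $F_x=\varrho\Phi_x$ extends to $\mathbb R$, and the zeros of $\Phi_x$ are isolated. Hence $g\in\operatorname{span}(f^{\rm o},f^{{\rm o}\prime})$, a contradiction.

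(c) We have $\mathrm E[W\mid V,X\in S_j]\to\mathrm E[W\mid V]$ almost surely. If $\Omega_{S_j}a_j=0$ for unit vectors $a_j$ with a subsequential limit $a$, Fatou's lemma gives $a^\top\Omega a=0$. This contradicts A5.

(d) Put $\mu_+=\max_c\mu_c$. For $g\in L^2(0,\infty)$ and $u>0$, define
$$
G_j^+g(x,u)=1_{S_j}(x)\sum_c\pi_c(x)\,g\big(u+\mu_+(x)-\mu_c(x)\big).
$$
We first show that $G_j^+$ is bounded below for large $j$. Let $D$ bound the shifts on $S_j$. Extending $g$ by zero and applying (a) gives
$$
\kappa\|g\|_2\le\|G_j^+g\|+\|g1_{[0,D]}\|_2 .
$$
Choose $c$ such that $S'=S_j\cap\{\mu_+=\mu_c\}$ has positive probability. By A3, there is a bounded $w$, supported on $S'$, with $\mathrm E[w\pi_{c'}]=1\{c'=c\}$ for $c'\parallel c$. The remaining shifts have densities, so
$$
\mathrm E[w(X)G_j^+g(X,u)]=g(u)+\int_0^Dg(u+v)\chi(v)\,dv
$$
for some $\chi\in L^1$. With $u$ restricted to $[0,D]$, the integral defines a compact operator $\mathcal K_1$. Indeed, approximating $\chi$ by bounded functions exhibits $\mathcal K_1$ as a norm limit of Hilbert–Schmidt operators. Therefore
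$$
\|g\|_2\lesssim\|G_j^+g\|+\|\mathcal K_1g\|_2 .
$$
It follows that $\ker G_j^+$ is finite-dimensional, and that $G_j^+$ is bounded below if this kernel is trivial.

The kernels decrease with $j$, so they are eventually constant. They are invariant under the commuting shifts $g\mapsto g(\cdot+a)$, $a\ge0$. If the limiting kernel were nontrivial, its complexification would contain a common eigenvector. The eigenvalue is continuous and multiplicative in $a$, so it equals $e^{-\zeta a}$ for some $\zeta\in\mathbb C$. Then $\sum_c\pi_c(X)e^{\zeta\mu_c(X)}=0$ almost surely, contrary to A6.

By translation, for large $j$, every $a\in\mathbb R$ and every $g\in L^2(\mathbb R)$,
$$
\int_a^\infty g^2\lesssim\mathrm E1_S\int_a^\infty Gg(X,u+\mu_+(X))^2\,du, \tag{C.2}
$$
with a constant free of $a$. Let $u_0$ be a mode of $f_\circ$. Each set $\{u>u_0:1/f_\circ(u)>\lambda\}$ is a half-line or empty, so integrating (C.2) over $\lambda$ inserts the weight $1/f_\circ$ on both sides. For $u>u_0$ we have $\bar f(x,u+\mu_+(x))\lesssim f_\circ(u)$. Hence $\int_{u_0}^\infty g^2/f^{\rm o}<\infty$. The other half-line is handled by reflection. ∎

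**Lemma S4.** *Assume A1–A6 and fix $S=S_j$, $j\ge j_0$. As $\theta\to\theta^{\rm o}$ in $\Theta_k$, there are shifts $\sigma=\sigma(\theta)\to0$ for which $g=f(\cdot+\sigma)-f^{\rm o}$ is orthogonal to $f^{{\rm o}\prime}$. Put*
$$
h=m+\sigma-m^{\rm o},\quad \delta_c=\mu_{\theta c}+\sigma-\mu_c,\quad \|\delta\|_S^2=\mathrm E1_S\sum_c\delta_c^2,\quad \rho=\rho_S(\theta,\theta^{\rm o}).
$$
*Then, on $S$,*
$$
f_{\theta c}-f_c=g(\cdot-\mu_c)+\delta_c\dot f_c+R_c,\qquad\|R_c(x,\cdot)\|_2\le B\delta_c^2+\|g'\|_2|\delta_c|, \tag{C.3}
$$
$$
\delta_C(X)=h(V)+\{m^{{\rm o}\prime}(V)+h'(V)\}W^\top(\gamma_*-\gamma_*^{\rm o})+O(|\gamma-\gamma^{\rm o}|^2), \tag{C.4}
$$
$$
\rho\asymp\|g\|_2+\|\delta\|_S,\qquad|\gamma-\gamma^{\rm o}|\lesssim\rho,\qquad\|g'\|_2+\mathrm E1_S|h'(V)|\lesssim\rho^{1/2}. \tag{C.5}
$$

*Proof.* The function $\sigma\mapsto\int f(u+\sigma)f^{{\rm o}\prime}(u)\,du$ is $o(1)$ at zero. Its derivative is eventually at least $\|f^{{\rm o}\prime}\|_2^2/2$ on a fixed neighborhood of zero. It therefore has a root tending to zero.

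Since $f_{\theta c}=(f^{\rm o}+g)(\cdot-\mu_c-\delta_c)$, Taylor's formula gives (C.3). It also gives (C.4). The first two terms on the right of (C.3) are orthogonal, and the remainder is $o(|\delta_c|)$ uniformly on $S$. This proves the first relation in (C.5).

By (C.4), $(\mathrm E1_Sh^2(V))^{1/2}\lesssim\|\delta\|_S+|\gamma-\gamma^{\rm o}|\to0$. Lemma S1(c) and the boundedness of $h'$ give $\mathrm E1_Sh'(V)^2\to0$. Subtract from (C.4) its conditional mean given $V$ and $X\in S$. Lemma S3(c) then yields $|\gamma-\gamma^{\rm o}|\lesssim\|\delta\|_S$. The last relation follows from Lemma S1(c) and $\|g'\|_2^2\le2B\|g\|_2$. ∎

For each $S=S_j$ with $j\ge j_0$, fix $\tilde\pi_c\in\mathcal D$, vanishing off $S$, with $\sum_c\|\tilde\pi_c-1_S\pi_c\|_{L^2(P_X)}\le\kappa/4$. Define $\tilde G$ like $G$, with $\tilde\pi_c$ in place of $\pi_c$. Then
$$
\|(\tilde G-1_SG)g\|\le(\kappa/4)\|g\|_2. \tag{C.6}
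$$

**Lemma S5.** *Assume A1–A6. Let $\phi\in\mathcal H$, and let $\beta\in L^2(Q)$ vanish off $S$ and satisfy $Q\beta=0$. There is a unique $u\in L^2_\perp$ such that*
$$
\psi=\psi_S[\phi,\beta]=1_SM(\phi-\tilde Gu)+\sum_c\beta(\cdot,c)e_c
$$
*satisfies*
$$
K_{\theta^{\rm o}}\psi=0,\qquad\int\psi\dot f_c\,dy=\beta(\cdot,c),\qquad G^*\psi=0. \tag{C.7}
$$
*The map $(\phi,\beta)\mapsto u$ is linear and bounded into $L^2$, and*
$$
\|u\|_{H^1}\lesssim\sup_{x\in S}\|\phi(x,\cdot)\|_{H^1}+\|\beta\|_{L^2(Q)} .
$$

*Proof.* The first two identities hold for every $u$. Put $\psi_0=1_SM\phi+\sum_c\beta(\cdot,c)e_c$ and $\mathcal B=G^*M\tilde G$. The third identity reads $\mathcal Bu=G^*\psi_0$.

The right side lies in $L^2_\perp$, because $\langle\psi_0,Gf^{\rm o}\rangle=0$ and $\langle\psi_0,Gf^{{\rm o}\prime}\rangle=-Q\beta=0$. The range of $\mathcal B$ also lies in $L^2_\perp$. By (C.6) and Lemma S3(b),
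$$
\int u\,\mathcal Bu\ge\tfrac34\|1_SMGu\|^2\ge\tfrac34\kappa^2\|u\|_2^2,\qquad u\in L^2_\perp .
$$
By the Lax–Milgram theorem, $\mathcal B$ has a bounded inverse on $L^2_\perp$.

For the $H^1$ bound, write
$$
G^*\tilde Gu=G^*\psi_0+G^*(1-M)\tilde Gu .
$$
Since $f^{\rm o}\in H^2$, Lemma S1(b) shows that, uniformly on $S$, $e_c$ is bounded in $H^1$ and $1-M$ maps $L^2$ boundedly into $H^1$. The operator $G^*$ averages translates, so the right side satisfies the asserted bound. By (C.6) and Lemma S3(a), $G^*\tilde G$ is coercive on $L^2$. It commutes with translations, so its inverse is bounded on $H^1$. ∎

Let $\mathcal E$ be the linear span of the functions $\psi_S[\phi,\beta]$, where $S=S_j$, $j\ge j_0$, and
$$
\phi(x,y)=a(x)v(y-\mu_1(x)),\qquad\beta=1_S\big(\beta^0-\mathrm E[\beta^0\mid V,X\in S]\big), \tag{C.8}
$$
with $a\in\mathcal D$, $v\in H^1$, and $\beta^0(\cdot,c)\in\mathcal D$ for each $c$.

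**Lemma S6.** *Under A1–A6, $\mathcal E\subset\mathcal T^\perp$ and $\{P(\psi s_\gamma):\psi\in\mathcal E\}=\mathbb R^q$. If B1 and B2 also hold, then $\mathcal E$ is dense in $\mathcal T^\perp$.*

*Proof.* For a generator $\psi$, (C.7) gives
$$
\mathrm E[\psi\,a(X,C)]=0,\qquad\mathrm E[\psi\,b(U)]=\langle\psi,G(bf^{\rm o})\rangle=0,\qquad\mathrm E[\psi\,h(V)\ell(U)]=Q[\beta h(V)]=0 .
$$
It also gives
$$
P(\psi s_\gamma)=Q[\beta m^{{\rm o}\prime}(V)W]=\mathrm E\big[1_S\beta^0m^{{\rm o}\prime}(V)(W-\mathrm E[W\mid V,X\in S])\big].
$$
The functions $\beta^0$ span a dense subspace of $L^2(Q)$. By Lemma S3(c), these vectors span $\mathbb R^q$.

For the density claim, let $s\in L^2(P)$ be orthogonal to $\mathcal E$. We show that $s\in\mathcal T$. Note that $s\bar f\in\mathcal H$.

First take $\beta=0$. The functional $v\mapsto\langle s\bar f,M\tilde G\mathcal B^{-1}v\rangle$ is bounded on $L^2_\perp$, so it is represented by some $g\in L^2_\perp$. Orthogonality becomes $\langle s\bar f-Gg,1_SM\phi\rangle=0$. The functions $\phi$ span a dense subspace of $\mathcal H$, and so $1_SM(s\bar f-Gg)=0$. By Lemma S3(b) applied to $S_{j_0}$, the function $g$ does not depend on $j$. Consequently
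$$
s\bar f=Gg+\sum_c\pi_c(a_cf_c+d_c\dot f_c) \tag{C.9}
$$
almost everywhere, for some functions $a_c(x)$ and $d_c(x)$. Lemma S1(b) gives
$$
\mathrm E\,1\{\Delta\ge\tau\}\sum_c\pi_c^2(a_c^2+d_c^2)<\infty\quad\text{for every }\tau>0. \tag{C.10}
$$

Next take $\phi=0$. By (C.7) and (C.9), $Q[\beta\,d_C(X)]=0$ for every $\beta$ in (C.8). Hence $d_C(X)=h_j(V)$ on $\{X\in S_j\}$ for some function $h_j$. For $i\ge j$, the functions $h_i$ and $h_j$ agree almost surely wherever $\Pr(X\in S_j\mid V)>0$. They therefore define a single function $h$ with $d_C(X)=h(V)$ almost surely. By B2 and (C.10),
$$
\tau\,\mathrm Eh^2(V)\le\mathrm E\big[\pi_C(X)1\{\Delta\ge\tau\}h^2(V)\big]<\infty .
$$

We have $\int(\pi_cf_c)^2/\bar f\,dy\le1$ and $\int(\pi_c\dot f_c)^2/\bar f\,dy\le\mathrm E\ell^2(U)$. Together with A2, (C.9) and (C.10), these bounds give $\mathrm E1_S\int(Gg)^2/\bar f\,dy<\infty$. By Lemma S3(d), $g=bf^{\rm o}$ with $\mathrm Eb^2(U)<\infty$. Thus
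$$
s=\mathrm E[b(U)+h(V)\ell(U)\mid X,Y]+s_1,\qquad s_1=\sum_c\pi_ca_cf_c/\bar f .
$$
By subtraction, $s_1\in L^2(P)$. It is the limit of the functions $1_{S_j}s_1=\mathrm E[1_{S_j}a_C(X)\mid X,Y]$, which lie in $\mathcal T$. Hence $s\in\mathcal T$. ∎

## D Proof of Theorem 1

(a) Put $F_x(t)=\sum_{c\le k}Q'(C=c\mid X=x)e^{it\mu_{\theta c}(x)}$. Equality of the laws gives $\mathcal Ff^{\rm o}\cdot\Phi_x=\mathcal Ff\cdot F_x$ for almost every $x$. Apply Lemma S2 to $\varrho=\mathcal Ff^{\rm o}/\mathcal Ff$ near zero.

The sumset of two finite sets of reals with $a$ and $b$ elements has at least $a+b-1$ elements. Hence
$$
k\ge|\operatorname{fr}(F_x)|\ge|\operatorname{fr}(\varrho)|+k^{\rm o}-1 .
$$
Thus $k=k^{\rm o}$ and $\varrho$ has a single frequency. Its coefficient is constant, because those of $F_x$ are. Both errors are centered, so $\varrho(0)=1$ and $\varrho'(0)=0$. Therefore $\varrho=1$ and $F_x=\Phi_x$.

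The zeros of $\Phi_x$ are isolated, so $f=f^{\rm o}$. Assumption A4 identifies $\gamma$ and the $\mu_c$. Comparing coefficients in $F_x=\Phi_x$ gives $Q'=Q$.

(b) Suppose that $\theta_i\in\Theta_k$, $k\le k^{\rm o}$, and $d(P_{\theta_i,Q_i},P)\to0$. Convergence in $d$ to a probability law implies weak convergence, so the $Q_i$ are tight. By Lemma S1(a), every subsequence has a further subsequence along which $(\theta_i,Q_i)$ converges to some $(\theta,Q')$. The limit satisfies $P_{\theta,Q'}=P$. Part (a) now gives
$$
k\le k^{\rm o}\ \text{ and }\ d(P_{\theta_i,Q_i},P)\to0\quad\Longrightarrow\quad k=k^{\rm o}\ \text{ and }\ \theta_i\to\theta^{\rm o}. \tag{D.1}
$$
In particular, each model with $k<k^{\rm o}$ is at a positive distance from $P$.

Since $\mathrm Ed^2(\mathbb P_n,P)\le1/n$, the event $\{d^2(\mathbb P_n,P)<\log n/n\}$ has probability tending to one. On it, $\mathrm{IC}(k^{\rm o})<(k^{\rm o}+1)\log n/n$. This excludes all $k>k^{\rm o}$ and, for large $n$, all $k<k^{\rm o}$. ∎

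## E Proof of Theorem 2

By Theorem 1, it suffices here and in Appendix G to analyze the procedure run with $k=k^{\rm o}$.

*Step 1: empirical bounds.* Consider the following functions $\chi$, each with an associated scale $s_\chi$:

- $\psi-K_\theta\psi$ and $\int\psi^2dy$, for $\theta\in\mathcal N_n$ and $\psi$ in (3.3), with $s_\chi=\|\psi\|$;
- $1_S\rho^2(\cdot;\theta,\theta')$, for $\theta,\theta'\in\mathcal N_n$ and any union $S$ of cubes, with $s_\chi=\rho_S(\theta,\theta')$.

Because of the trimming, $|\chi|\le\bar L$ and $P\chi^2\le\bar Ls_\chi^2$. By Lemma S1(a), there are at most $\exp(\bar Ln^{7/24})$ such functions. Bernstein's inequality shows that
$$
|(\mathbb P_1-P)\chi|\le\epsilon(s_\chi+\epsilon) \tag{E.1}
$$
fails for a given $\chi$ with probability at most $2\exp(-n^{3/10}/\bar L)$.

Let $\mathsf A_n$ be the event that (E.1) holds for all these $\chi$ and that $d(\mathbb P_1,P)\le1/(2L)$. Since $7/24<3/10$, we have $\Pr(\mathsf A_n)\to1$. We work on $\mathsf A_n$, with $n$ large.

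For $a,b\ge0$, the inequality $|a^2-b^2|\le\epsilon(b+\epsilon)$ implies $|a-b|\le2\epsilon$. Also, $\rho(x;\theta,\theta')\lesssim D_n(\theta,\theta')$ on $\mathcal X_n$. Therefore
$$
|\hat\rho_S(\theta,\theta')-\rho_S(\theta,\theta')|\lesssim\epsilon \tag{E.2}
$$
uniformly over $\theta,\theta'\in\Theta_k$ and unions $S$ of cubes. Similarly, uniformly on $\mathcal N_n$,
$$
T_n(\theta)+\epsilon\asymp T(\theta)+\epsilon,\qquad T(\theta)=\max_\psi\frac{|\langle\psi,\bar f-\bar f_\theta\rangle|}{\|\psi\|+\epsilon}.
$$

Choose $\theta^\dagger\in\mathcal N_n$ with $D_n(\theta^\dagger,\theta^{\rm o})\le\epsilon$. The Cauchy–Schwarz inequality gives $T(\theta^\dagger)\lesssim\epsilon$. By (C.1) and A2,
$$
d(P_{\theta^\dagger,Q},P)\lesssim\epsilon^{1/2}+P_X(\mathcal X_n^c)\lesssim L^{-2}.
$$
Hence $\theta^\dagger\in\mathcal C_n$. By (D.1), $\theta\to\theta^{\rm o}$ uniformly over $\Theta^*$.

*Step 2: the tests control the error.* Fix $S=S_j$ with $j\ge j_0$, and let $\theta\in\mathcal N_n\cap\Theta^*$. By Lemma S1(b), trimming is inactive on $S$. Moreover, $M_\theta$, $b_{\theta c}$ and $e_{\theta c}$ converge in norm to $M$, $b_c$ and $e_c$, uniformly on $S$.

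Use the notation of Lemma S4, and write $g=\alpha f^{\rm o}+g_\perp$ with $g_\perp\in L^2_\perp$. Let $\xi=\epsilon+o(\rho)$ bound the remainders below, and abbreviate $T=T(\theta)$. By (C.3),
$$
1_S(\bar f-\bar f_\theta)=-1_S\Big(Gg+\sum_c\pi_c\delta_c\dot f_c\Big)+o(\rho)\quad\text{in }\mathcal H .
$$

Take test (i) with $a_c=\tilde\pi_c$ and $\theta'=\theta^\dagger$, and put $v=1_SMGg=1_SMGg_\perp$. Since $M_\theta f_{\theta c}=0$,
$$
\psi=-M\tilde Gg_\perp+O(\xi),\qquad 1_SM_\theta(\bar f-\bar f_\theta)=-v+O(\xi).
$$
By (C.6) and Lemma S3(b), $\|M\tilde Gg_\perp-v\|\le\|v\|/4$. Since $\psi=1_SM_\theta\psi$,
$$
\tfrac34\|v\|^2-O\{\xi(\|v\|+\xi)\}\le\langle\psi,\bar f-\bar f_\theta\rangle\lesssim T(\|v\|+\xi).
$$
Thus $\|g_\perp\|_2\lesssim\|v\|\lesssim T+\xi$.

Test (ii) with $a_1=1_S$ has bounded norm, and
$$
\langle\psi,\bar f-\bar f_\theta\rangle=-\alpha P_X(S)+O(\|g_\perp\|_2+\xi).
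$$
Hence $|\alpha|\lesssim T+\xi$, and so $\|g\|_2\lesssim T+\xi$.

In test (iii), take $a_1=1_S$, $\theta'=\theta^\dagger$, and the grid point nearest to $\sigma(\theta)$. Then $\psi=1_S\sum_c\{\delta_c+O(\epsilon)\}e_{\theta c}$, and
$$
-\langle\psi,\bar f-\bar f_\theta\rangle=\mathrm E1_S\sum_c\pi_c\delta_c^2+O\{(\|\delta\|_S+\epsilon)(\|g\|_2+\xi)\}.
$$
Since the $\pi_c$ are bounded below on $S$, this gives $\|\delta\|_S\lesssim T+\xi$. Using (C.5) and absorbing the $o(\rho)$ term, we obtain
$$
|\gamma-\gamma^{\rm o}|+\rho_S(\theta,\theta^{\rm o})\lesssim T_n(\theta)+\epsilon. \tag{E.3}
$$

*Step 3: conclusion.* On $\mathcal C_n$, the right side of (E.3) is $O(L\epsilon)$. This bounds $|\check\gamma-\gamma^{\rm o}|$. With (E.2), it also shows that
$$
S_j\subset\hat S\quad\text{for each fixed }j\text{ and all large }n. \tag{E.4}
$$
Hence $P_X(\hat S)\to1$. Since $\theta^\dagger\in\mathcal C_n$ and there are at most $\bar L$ cubes, the definition of $\hat S$ gives $\hat\rho_{\hat S}(\theta^\dagger,\check\theta)\le\bar L\epsilon$. Then (E.2) gives $\rho_{\hat S}(\check\theta,\theta^{\rm o})\le\bar L\epsilon$. ∎

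## F Proof of Theorem 3

(a) If $a^\top\mathcal Ia=0$, then $a^\top s_\gamma\in\mathcal T$. Lemma S6 gives $a^\top P(\psi s_\gamma)=0$ for every $\psi\in\mathcal E$, and hence $a=0$.

Consider the paths
$$
\theta_t=(\gamma_*^{\rm o}+t\dot\gamma,\ m^{\rm o}+th,\ f^{\rm o}+tg),\qquad dQ_t=(1+ta)\,dQ. \tag{F.1}
$$
Here $h\in C_c^\infty(\mathbb R)$, $g\in C_c^\infty(\{f^{\rm o}>0\})$ with $\int g=\int ug=0$, and $a$ is bounded with $Qa=0$. By A1, the paths lie in the model for small $t$.

The complete-data laws are differentiable in quadratic mean. This holds because $\sqrt{f^{\rm o}}\in H^1$, $g/f^{\rm o}$ is bounded, and the difference quotients of $\mu_{\theta_tc}$ are dominated by a multiple of $1+|X|$. Passing to a statistic preserves this differentiability and replaces the score by its conditional expectation (Le Cam and Yang, 1988). The observed score is therefore
$$
s=\dot\gamma^\top s_\gamma+\mathrm E[h(V)\ell(U)+(g/f^{\rm o})(U)+a(X,C)\mid X,Y]. \tag{F.2}
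$$

The functions $g/f^{\rm o}$ are dense in $\{b\in L^2(f^{\rm o}):\mathrm Eb(U)=\mathrm E[Ub(U)]=0\}$. Since $\mathrm E\ell(U)=0$ and $\mathrm E[U\ell(U)]=1$, adding $1$ and $\ell$ yields all of $L^2(f^{\rm o})$. Thus the scores with $\dot\gamma=0$, together with the constants, have closed span $\mathcal T$.

It follows that $\psi^*$ lies in the closure of the linear space of scores (F.2), and that $P(\psi^*s)=\dot\gamma$. So $\psi^*$ is the efficient influence function. The assertion about regular estimators is the convolution theorem (van der Vaart, 1998, Theorem 25.20).

(b) Fix $a\ne0$ in $\mathbb R^q$, and put $\omega(X,C)=m^{{\rm o}\prime}(V)a^\top(W-\mathrm E[W\mid V])$. The function $\mathrm E[\omega\ell(U)\mid X,Y]$ differs from $a^\top s_\gamma$ by an element of $\mathcal T$. Hence
$$
a^\top(\mathcal I_{\rm or}-\mathcal I)a\ge\mathrm E\operatorname{var}\{\omega\ell(U)\mid X,Y\}\ge0 .
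$$
If $C$ is a function of $(X,Y)$, then $\omega\ell(U)$ is observed and orthogonal to $\mathcal T$. It then equals $a^\top s_{\rm eff}$, which gives $\mathcal I=\mathcal I_{\rm or}$.

Now let $k\ge2$ and $f^{\rm o}>0$, and suppose that the conditional variance vanishes. All posterior class probabilities are positive, so $\omega(x,c)\ell(y-\mu_c(x))$ is free of $c$ for almost every $(x,y)$. By A3 and A5, we can choose such an $x$ with $\Delta(x)>0$ and $\omega(x,c)\ne0$ for some $c$. Then $\ell(u+D)=\lambda\ell(u)$ almost everywhere, for some $D\ne0$ and some $\lambda$.

Integrating shows that $v_i=\log f^{\rm o}(iD)$ satisfies $v_{i+1}=\lambda v_i+\lambda'$ for all $i\in\mathbb Z$. Since $v_i\to-\infty$ as $i\to\infty$, we have $\lambda>0$. The increments of $v_i$ then have constant sign. This is impossible, because $v_i\to-\infty$ in both directions. ∎

## G Proof of Theorem 4

Condition on the first block and work on $\mathsf A_n$, with $n$ large. Put $t_n=1/(L\sqrt n)$. Since $\bar L\epsilon=o(r)$, Appendix E shows that $\theta^{\rm o}$ and $\check\theta$ belong to $\hat\Theta$. It also shows that, uniformly over $\theta\in\hat\Theta$,
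$$
\theta\to\theta^{\rm o},\qquad\rho_{\hat S}(\theta,\check\theta)+\rho_{\hat S}(\theta,\theta^{\rm o})\lesssim r. \tag{G.1}
$$

*Step 1: bounds over $\Psi_n$.* Every $\psi\in\Psi_n$ satisfies $K_{\check\theta}\psi=0$ and $|\psi(x,y)|+\|\psi(x,\cdot)\|_2\le\bar L$. Therefore
$$
|K_\theta\psi(x,c)|\le\|\psi(x,\cdot)\|_2\,\rho(x;\theta,\check\theta). \tag{G.2}
$$
Put $\chi_{\theta\psi}=\sum_cb_{\check\theta c}K_\theta\psi(\cdot,c)$, so that $\hat QK_\theta\psi=\mathbb P_2\chi_{\theta\psi}$. Wherever $\psi(x,\cdot)\ne0$, we have $\int b_{\check\theta c}\bar f_{\check\theta}\,dy=\pi_c$. Hence, uniformly on $\hat\Theta\times\Psi_n$,
$$
|P\chi_{\theta\psi}-QK_\theta\psi|=|\langle\chi_{\theta\psi},\bar f-\bar f_{\check\theta}\rangle|\le\bar Lr^2=o(t_n). \tag{G.3}
$$

Regard the functions $u_{Ac}$ and the $O(LJ)$ relevant values of each $w_{Ac}$ as a vector $\vartheta$ in a product of $H^1$ spaces and a Euclidean space. On $\Psi_n$, its norm is at most $\bar L\sqrt J$. Both $\psi(x,y)$ and $\chi_{\theta\psi}(x,y)$ are linear functionals of $\vartheta$. Their norms are at most $\bar L$ and $\bar L1_{\hat S}(x)\rho(x;\theta,\check\theta)$, respectively.

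For each fixed $\theta\in\hat\Theta$, the variance formula for a Hilbert-space sample mean gives
$$
\mathrm E\sup_{\Psi_n}|(\mathbb P_2-P)\chi_{\theta\psi}|\le\bar Lr\sqrt{J/N}=o(t_n).
$$
Thus, for any $\theta\in\hat\Theta$ not depending on the last two blocks,
$$
\sup_{\Psi_n}|(\hat Q-Q)K_\theta\psi|=o_p(t_n). \tag{G.4}
$$
In the same way, the Rademacher average of $\Psi_n$ is at most $\bar L\sqrt{J/N}$. Symmetrization and contraction give
$$
\sup_{\Psi_n}|(\mathbb P_2-P)\psi^2|=o_p(1). \tag{G.5}
$$

*Step 2: feasible functions with small variance.* Fix a generator $\psi=\psi_S[\phi,\beta]$ of $\mathcal E$, as in (C.8). Put $\check V=\check\gamma_C^\top Z$. Let $\Pi_n$ be conditional expectation given the cell of $\check V$, under $Q(\cdot\mid X\in S)$. Define
$$
\beta_n=1_S(\beta^0-\Pi_n\beta^0).
$$
Then $|\beta_n|\le1$, and $\beta_n$ has mean zero on every cell.

We claim that $\beta_n\to\beta$ in $L^2(Q)$. On $S$, write $\beta^0=\beta+w(V)$. Since $J|\check\gamma-\gamma^{\rm o}|\le\bar LJ\epsilon\to0$, the index $V$ varies by $O(1/J)$ within a cell of $\check V$. So $\Pi_nw(V)\to w(V)$ for continuous $w$, and by contraction for every square-integrable $w$. Next, $\beta$ has mean zero given $V$, and $V$ has a bounded density. Therefore
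$$
Q|1_S\Pi_n\beta|=\sum_{\text{cells }I}\big|Q[\beta(1\{\check V\in I\}-1\{V\in I\})]\big|\lesssim J|\check\gamma-\gamma^{\rm o}|\to0 .
$$
Since $\Pi_n\beta$ is bounded, the claim follows.

Put $\psi_n^{\rm o}=\psi_S[\phi,\beta_n]$. By Lemma S5, $\psi_n^{\rm o}\to\psi$ in $\mathcal H$, its function $u$ is bounded in $H^1$, and $\sup_x\|\psi_n^{\rm o}(x,\cdot)\|_2\lesssim1$.

In the formula for $\psi_n^{\rm o}$, keep $u$ and $\beta_n$ fixed and replace $M$, $e_c$ and $\mu_c$ by $M_{\check\theta}$, $e_{\check\theta c}$ and $\mu_{\check\theta c}+\sigma(\check\theta)$. Call the result $\psi_n$. By (E.4), it has the form (4.1), with coefficients bounded independently of $n$.

On $S$, the projection and the dual basis are Lipschitz functions of the $2k$ generating functions, by Lemma S1(b). With $g$ and $\delta_c$ evaluated at $\check\theta$, these generating functions change in $L^2(dy)$ by $O(\|g\|_{H^1}+|\delta_c|)$. The translates of $u$ and $v$ change by $O(|\delta_c|)$. So (C.5) gives $\|\psi_n-\psi_n^{\rm o}\|\lesssim r^{1/2}$. Since $\langle\psi_n,\bar f_{\check\theta}\rangle=0$, we obtain, uniformly on $\hat\Theta$,
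$$
QK_\theta\psi_n=\langle\psi_n^{\rm o},\bar f_\theta-\bar f_{\check\theta}\rangle+O(r^{3/2}). \tag{G.6}
$$

For $\theta\in\hat\Theta$, equations (C.3)–(C.5), (C.7) and (G.1) give
$$
\langle\psi_n^{\rm o},\bar f_\theta\rangle=Q[\beta_n\delta_C]+O(r^{3/2})=Q[\beta_nh(V)]+\lambda_n^\top(\gamma_*-\gamma_*^{\rm o})+O(r^{3/2}),
$$
where $\lambda_n=Q[\beta_nm^{{\rm o}\prime}(V)W]\to P(\psi s_\gamma)$.

In $Q[\beta_nh(V)]$, we may subtract the value of $h$ at the left endpoint of the cell containing $\check V$. Taylor's formula and (C.5) then give
$$
|Q[\beta_nh(V)]|\lesssim J^{-1}\mathrm E1_S|h'(V)|+J^{-2}\lesssim r^{1/2}/J\le n^{-151/300}.
$$
This bound and $r^{3/2}=n^{-51/100}$ are both $o(t_n)$. Applying the expansion at $\theta$ and at $\check\theta$ in (G.6) yields
$$
\sup_{\hat\Theta}\big|QK_\theta\psi_n-\lambda_n^\top(\gamma_*-\check\gamma_*)\big|=o(t_n). \tag{G.7}
$$

To replace $Q$ by $\hat Q$, take an $r^{3/2}$-net of $\hat\Theta$ for $D_n$. Its log-cardinality is at most $\bar Lr^{-5/4}=\bar Ln^{17/40}$. The functions $\chi_{\theta\psi_n}$ are bounded by $\bar L$, have variance at most $\bar Lr^2$, and are $\bar L$-Lipschitz in $\theta$ for $D_n$. By Bernstein's inequality and (G.3), with probability tending to one,
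$$
\sup_{\hat\Theta}|(\hat Q-Q)K_\theta\psi_n|\le\bar L\big(rn^{-23/80}+n^{-23/40}+r^{3/2}\big)=o(t_n). \tag{G.8}
$$

By linearity, this construction extends to all of $\mathcal E$. By Lemma S6, there is $\psi^\circ\in\mathcal E^q$ with $P(\psi^\circ s_\gamma^\top)=I_q$. Applying the construction to its coordinates gives a vector $\psi_n\to\psi^\circ$ and a matrix $\Lambda_n\to I_q$ with rows $\lambda_n^\top$. By (G.7) and (G.8), the $l$th coordinate of $\Lambda_n^{-1}\psi_n$ is feasible in (4.2) with probability tending to one. Then (G.5) gives
$$
P\hat\psi_l^2\le P(\psi_l^\circ)^2+o_p(1). \tag{G.9}
$$

*Step 3: the minimizers reproduce the scores.* The constraint at $\theta^{\rm o}$ and (G.4) give
$$
P\hat\psi=\gamma_*^{\rm o}-\check\gamma_*+O_p(t_n). \tag{G.10}
$$
Take a path (F.1) with $a=0$ and score $s$, and set $t=\epsilon$. We have $d(P_{\theta_\epsilon,Q},P)\lesssim\epsilon$ and $D_n(\theta_\epsilon,\theta^{\rm o})\le\bar L\epsilon$, so $\theta_\epsilon\in\hat\Theta$. The constraint at $\theta_\epsilon$, together with (G.4) and (G.10), gives
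$$
\langle\hat\psi,\bar f_{\theta_\epsilon}-\bar f\rangle=\epsilon\dot\gamma+O_p(t_n).
$$
Taylor's formula gives $\|1_{\mathcal X_n}(\bar f_{\theta_\epsilon}-\bar f-\epsilon s\bar f)\|\le\bar L\epsilon^2$. Since $t_n/\epsilon\to0$,
$$
P(\hat\psi s)\xrightarrow{p}\dot\gamma=P(\psi^*s). \tag{G.11}
$$
For $s=\mathrm E[a(X,C)\mid X,Y]$ with $a$ bounded, (G.2) gives $|P(\hat\psi s)|=|Q(aK_{\theta^{\rm o}}\hat\psi)|\le\bar Lr$. Hence (G.11) holds for every score (F.2).

*Step 4: conclusion.* By (G.10),
$$
\tilde\gamma_*-\gamma_*^{\rm o}=(\mathbb P_3-P)\hat\psi+o_p(n^{-1/2}). \tag{G.12}
$$
The third block is independent of $\hat\psi$ and has size $n(1-o(1))$. With probability tending to one, $P\hat\psi_l^2$ is bounded above by (G.9). It is bounded away from zero by (G.11), applied to the $l$th coordinate of $s_\gamma$. Also, $P\hat\psi\to0$ in probability and $|\hat\psi|\le\bar L$.

Conditionally on the first two blocks, Chebyshev's inequality gives $\hat\Upsilon-P\hat\psi^{\otimes2}=o_p(1)$, and Lyapunov's theorem gives the studentized normal limit. This proves the assertions under A1–A6.

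Under B1 and B2, Lemma S6 provides vectors in $\mathcal E^q$ converging to $\psi^*$. Since $P(\psi^*s_\gamma^\top)=I_q$, multiplying them by matrices tending to $I_q$ makes them admissible choices of $\psi^\circ$. So (G.9) improves to
$$
P\hat\psi_l^2\le P(\psi_l^*)^2+o_p(1).
$$
The function $\psi_l^*$ is a limit of scores (F.2), so (G.11) gives $P(\hat\psi_l\psi_l^*)\to P(\psi_l^*)^2$ in probability. Hence $P(\hat\psi_l-\psi_l^*)^2\to0$ in probability.

By conditional Chebyshev, we may replace $\hat\psi$ by $\psi^*$ in (G.12). The first two blocks contribute $o_p(\sqrt n)$ to $\sum_i\psi^*(X_i,Y_i)$. This proves the expansion and the convergence $\hat\Upsilon\to\mathcal I^{-1}$. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

## H Proof of Theorem 5

In all three cases the slope vectors are nonzero. Assumptions A2 and B1 are then immediate.

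*A4.* We use the transversality argument of Huang, Li and Wang (2013). At every $x$, the pairs $(\mu_c(x),\nabla\mu_c(x))$ are distinct. Indeed, equal values force equal indices, and equal gradients then force equal coefficient vectors.

Suppose that $\theta$ has the same unordered surfaces. By continuity, the multisets of values agree everywhere. On the dense open set $\{\Delta>0\}$, the matching of labels is locally constant. The multisets of value–gradient pairs therefore agree there, and hence everywhere. Since the true pairs are distinct, the matching is locally constant on $\mathbb R^p$. It is thus a single permutation $\nu$.

Differentiating $m(\gamma_c^\top z)=m^{\rm o}(\gamma_{\nu(c)}^{{\rm o}\top}z)$ shows that $\gamma_c^\top z=a_c+b_c\gamma_{\nu(c)}^{{\rm o}\top}z$ for some constants $a_c$ and $b_c\ne0$. Thus $m(v)=m^{\rm o}((v-a_c)/b_c)$ for all $v$ and $c$. Since $m^{\rm o}$ is injective, $(a_c,b_c)$ is free of $c$. The labeling convention makes $\nu$ the identity, and the normalization gives $(a_c,b_c)=(0,1)$.

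*A5.* A null vector of $\Omega$ gives a direction $\dot\gamma$, with $\dot\gamma_{10}=\dot\gamma_{11}=0$, and a function $H$ such that $\dot\gamma_c^\top z=H(\gamma_c^{{\rm o}\top}z)$ almost everywhere for all $c$. For $c=1$, the left side has no intercept and is free of $x_1$, whereas $\gamma_{11}^{\rm o}=1$. So $H=0$ almost everywhere, and $\dot\gamma=0$.

*A3 and A6.* In case (i), the indices have a joint density and $m^{\rm o}$ is a $C^1$ diffeomorphism. Hence each difference has a density. All the indices coincide at some point. Near that point, $\sum_c\pi_ce^{\zeta(\mu_c-\mu_1)}$ is close to one, which proves A6.

In case (ii), $\mu_2-\mu_1$ is a $C^1$ function of a normal variable with nonvanishing derivative, so it has a density. A zero of $\pi_1+\pi_2e^{\zeta(\mu_2-\mu_1)}$ requires the exponential to be a negative real number. This confines $\mu_2-\mu_1$ to a countable set, which proves A6.

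In case (iii), A3 is assumed. The real part of $\sum_c\pi_ce^{\zeta(\mu_c-\mu_1)}$ is a nontrivial linear combination of the $\pi_c$, which proves A6.

*B2.* In cases (ii) and (iii), $\Delta$ is bounded away from zero. In case (i), conditionally on any one index, each difference of two indices is normal with a fixed positive variance. Hence $\Pr(\Delta\ge\tau\mid\gamma_c^{{\rm o}\top}Z)\ge1/2$ for small $\tau$. With $\pi_0=\inf_{x,c}\pi_c(x)$,
$$
\mathrm E[\pi_C1\{\Delta\ge\tau\}\mid V,C=c]=\frac{\mathrm E[\pi_c^21\{\Delta\ge\tau\}\mid\gamma_c^{{\rm o}\top}Z]}{\mathrm E[\pi_c\mid\gamma_c^{{\rm o}\top}Z]}\ge\frac{\pi_0^2}{2}.
$$
Averaging over $c$ and decreasing $\tau$ if necessary proves B2. ∎
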